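# A Short Proof of the Inapproximability of Minimum Congestion Unsplittable Shortest Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Min-Con-USPR problem, we are given a capacitated digraph $D=(V,A)$ and a set $K$ of commodities. We must choose arc lengths that give every commodity a unique shortest path and minimize the resulting congestion. Bley proved that this problem is $\mathcal{NP}$-hard to approximate within $\mathcal{O}(|V|^{1-\epsilon})$ for every $\epsilon>0$. We give a short proof by a direct reduction from 3-Sat. One commodity selects a literal from each clause, and a contradictory selection forces many other commodities to merge. The proof covers acyclic digraphs and undirected graphs at once, and it extends to unit demands.

The same reduction excludes the factors $\mathcal{O}(|A|^{1-\epsilon})$ and $\mathcal{O}(|K|^{1-\epsilon})$. For general demands, a two-sided version excludes $\mathcal{O}(|V|^{2-\epsilon})$. Hence the known $\min\{|A|,|K|\}$-approximation is essentially optimal, unless $\mathcal{P}=\mathcal{NP}$.

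**Keywords:** Shortest Path Routing, Congestion, Hardness of Approximation

**Mathematics Subject Classification:** 68Q17, 90C60, 90B18

## 1 Introduction

The operator of an OSPF or IS-IS network controls its traffic through the lengths assigned to the links. All demands follow shortest paths for the same lengths, so the route of one demand restricts the routes of the others. If shortest paths must be unique, then two routes that both lead from a node $u$ to a node $v$ agree between these nodes. The minimum congestion unsplittable shortest path routing problem (Min-Con-USPR) asks for lengths that yield unique shortest paths and minimize the largest ratio of flow to capacity.

Bley [3, 4] shows that Min-Con-USPR is $\mathcal{NP}$-hard to approximate within $\mathcal{O}(|V|^{1-\epsilon})$, and we know of no other proof of this theorem. He also gives a $\min\{|A|,|K|\}$-approximation algorithm and asks whether either bound can be improved [4, Section 7]. For routings that split traffic evenly among shortest paths, Fortz and Thorup [6] prove a constant inapproximability bound, and Chiesa et al. [5] exclude every constant factor. Lorenz et al. [10] show that forwarding by destination alone can increase the congestion by a factor of $\Omega(|V|)$. Bentert and Schmid [2] use a satisfiability reduction to prove that a variant with waypoints is $\mathcal{NP}$-hard to solve exactly in planar graphs.

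Bley's reduction starts from a disjoint paths problem with $k$ terminal pairs. To obtain a gap of about $\alpha$, it sends $k$ large commodities to a common root and adds, for each ordered pair of them, a complete bipartite graph with $\alpha^2$ unit commodities. An argument about crossing paths then shows that, on a no-instance, some large commodity uses a thin arc or exits through a wrong terminal. In the latter case it draws $\alpha^2$ unit commodities onto an arc of capacity $\alpha$.

We keep Bley's idea of a large commodity that is confined to thick arcs and draws small commodities along. Two changes shorten the proof.

- A single large commodity encodes the whole instance. It traverses the chain of clauses that Gabow et al. [7] use for paths avoiding forbidden pairs. This removes the disjoint paths problem, the common root, and the crossing argument.
- The small commodities need not overload the path that attracts them. It is enough that they meet in one node, because paths with a common destination cannot separate again. A matching with $\alpha$ commodities therefore replaces each complete bipartite graph. Such forced merging also underlies the comparisons of routing schemes in [10] and [4, Section 3].

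Section 2 defines the problem and proves the one property of shortest paths that we use. Section 3.1 contains the new proof of Bley's theorem [4, Theorem 4.3], including its undirected and no-bottleneck versions. Its only external ingredient is the $\mathcal{NP}$-hardness of 3-Sat. Section 3.2, which is not needed for that proof, raises the bound to $|V|^{2-\epsilon}$ for general demands. Table 1 compares the bounds.

| Parameter | Hardness in [4] | Hardness proved here | Approximation in [4] |
|---|---|---|---|
| nodes | $\lvert V\rvert^{1-\epsilon}$ | $\lvert V\rvert^{2-\epsilon}$ | $\lvert V\rvert^{2}$ |
| arcs | $\lvert A\rvert^{1/2-\epsilon}$ | $\lvert A\rvert^{1-\epsilon}$ | $\lvert A\rvert$ |
| commodities | not stated | $\lvert K\rvert^{1-\epsilon}$ | $\lvert K\rvert$ |

Table 1: Bounds for Min-Con-USPR with general demands and capacities.

## 2 The unsplittable shortest path routing problem

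All paths are simple. If a path $P$ visits $u$ and later $v$, then $P[u,v]$ denotes its part from $u$ to $v$. A *metric* is a vector $\lambda\in\mathbb{Z}_+^A$ of arc lengths. It defines an *unsplittable shortest path routing* (USPR) if every commodity $(s,t)\in K$ has exactly one shortest $(s,t)$-path, called its *route*. The flow $f_a(\lambda)$ is the total demand of the commodities whose routes contain the arc $a$.

> **Problem:** Min-Con-USPR
>
> **Instance:** A digraph $D=(V,A)$ with positive integer capacities $c_a$, and commodities $K\subseteq V\times V$ with positive integer demands.
>
> **Solution:** A metric $\lambda$ that defines a USPR.
>
> **Objective:** Minimize the congestion $\max_{a\in A} f_a(\lambda)/c_a$.

In the undirected version, edges and routes may be traversed in either direction. Every proof below applies both to the digraph that we construct and to its underlying undirected graph.

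We write $L^*$ for the optimal congestion. A USPR exists as soon as each commodity has some path, since distinct powers of two as arc lengths leave no ties. The following fact is standard.

**Lemma 2.1** *If two routes of a USPR both visit $u$ and later $v$, then they coincide between $u$ and $v$.*

**Proof.** Let $P$ and $Q$ be the routes, where $Q[u,v]$ is no longer than $P[u,v]$. If these parts differ, then $Q[u,v]$ misses some arc of $P[u,v]$. Replacing $P[u,v]$ by $Q[u,v]$ in $P$ gives a walk that avoids this arc and is no longer than $P$. The walk contains a second shortest path between the ends of $P$, a contradiction. □

## 3 Inapproximability results

We reduce from 3-Sat: given a formula with clauses $C_1,\dots,C_m$ of one to three literals each, decide whether it is satisfiable. This problem is $\mathcal{NP}$-complete [8]. A formula is satisfiable exactly if one can select a literal from each clause without selecting two complementary literals.

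### 3.1 The nearly linear bound

**Lemma 3.1** *From a 3-Sat formula with $m$ clauses and an integer $\alpha\ge1$, one can construct, in time polynomial in $m$ and $\alpha$, an acyclic instance with $|V|+|A|+|K|=\mathcal{O}(m^2\alpha)$ such that*

*(i) $L^*\le 1$ if the formula is satisfiable, and*

*(ii) $L^*\ge\alpha$ otherwise.*

*Both statements also hold for the underlying undirected instance.*

**Proof.** Take nodes $z_0,\dots,z_m$. For each literal of each clause $C_h$, add a *lane*: a path from $z_{h-1}$ to $z_h$ with $\alpha$ new inner nodes and arcs of capacity $\alpha$. Add the commodity $(z_0,z_m)$ with demand $\alpha$, called the *pilot*.

A *conflict* is a pair of lanes that belong to different clauses and to complementary literals. For each conflict, let $u_1,\dots,u_\alpha$ be the inner nodes of the earlier lane and $v_1,\dots,v_\alpha$ those of the later lane, in order. Add a new node $t$ and, for each $i$, the arcs $(u_i,v_i)$ and $(v_i,t)$ of capacity 1 and the commodity $(u_i,t)$ of demand 1; see Figure 1. There are $\mathcal{O}(m^2)$ lanes and conflicts, which gives the size bound. The digraph is acyclic because each arc advances along the chain of clauses or enters a sink.

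```
   ... ==> u1 ==> u2 ==> u3 ==> ...     earlier lane
           |      |      |
           ↓      ↓      ↓
   ... ==> v1 ==> v2 ==> v3 ==> ...     later lane
           |      |      |
           |      ↓      |
           +----> t <----+
```

Figure 1: A conflict for $\alpha=3$. Double arrows have capacity $\alpha$, single arrows have capacity 1.

(i) Select a true literal in each clause, and let $P$ be the $(z_0,z_m)$-path formed by their lanes. Give length 1 to the arcs of $P$ and length $N:=|V|$ to all other arcs. Then $P$ is the only $(z_0,z_m)$-path shorter than $N$.

Consider a commodity $(u_i,t)$. Each of its paths leads to some $v_j$ and ends with the arc $(v_j,t)$ of length $N$. As $P$ contains no conflict, $u_i$ or $v_j$ lies outside $P$, so the part from $u_i$ to $v_j$ also contains an arc of length $N$. The path therefore has length at least $2N$, with equality only for $(u_i,v_i,t)$. Thus all shortest paths are unique. They are arc-disjoint and give congestion 1.

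(ii) Consider any USPR. If the pilot leaves the lanes, it sends $\alpha$ units across an arc of capacity 1. Otherwise it takes one lane of each clause, and two of these form a conflict because the formula is unsatisfiable.

The route of each commodity $(u_i,t)$ of this conflict enters $t$ from some $v_j$. The pilot passes through $v_1$ on its way from $u_i$ to $v_j$, so by Lemma 2.1 this route contains $v_1$ too. Hence all $\alpha$ routes visit $v_1$ and later $t$. By Lemma 2.1 again, they have the same last arc, whose capacity is 1. □

**Theorem 3.2** *Let $0<\epsilon<1$ and $n:=|V|+|A|+|K|$. Approximating Min-Con-USPR within $\mathcal{O}(n^{1-\epsilon})$, and hence within $\mathcal{O}(|V|^{1-\epsilon})$, is $\mathcal{NP}$-hard, both in acyclic digraphs and in undirected graphs.*

**Proof.** Apply Lemma 3.1 with $\alpha:=m^q$, where $q:=\lceil2/\epsilon\rceil$. The reduction is polynomial, and
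$$n^{1-\epsilon}=\mathcal{O}\big(m^{(q+2)(1-\epsilon)}\big)=\mathcal{O}(\alpha\, m^{-2\epsilon}).$$
For all sufficiently large $m$, an $\mathcal{O}(n^{1-\epsilon})$-approximate solution therefore has congestion below $\alpha$ exactly if the formula is satisfiable. □

As in [4], splitting the large demand gives the result under the no-bottleneck condition, which requires that no demand exceed the smallest capacity.

**Corollary 3.3** *Theorem 3.2 remains true if all demands are 1.*

**Proof.** Add new nodes $r_1,\dots,r_\alpha$ and arcs $(z_m,r_j)$ of capacity 1. Replace the pilot by the $\alpha$ unit commodities $(z_0,r_j)$. These have unique shortest paths exactly if the pilot had one, and then they all follow it up to $z_m$. The flows on the old arcs are unchanged, and each new arc carries one unit. □

### 3.2 The nearly quadratic bound

In Lemma 3.1, one pilot forces the traffic of $\alpha$ sources through one node. A second pilot can do the same for $\alpha$ destinations. Then $\alpha^2$ commodities merge, as they do in the example of [4, Proposition 3.1], where two cut nodes enforce it. To close off other exits, we give each conflict its own nodes. This is a standard step for forbidden pairs [1, 9].

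**Lemma 3.4** *From a 3-Sat formula with $m$ clauses and an integer $\alpha\ge1$, one can construct, in time polynomial in $m$ and $\alpha$, an acyclic instance with $|V|=\mathcal{O}(m^2\alpha)$ such that*

*(i) $L^*\le 1$ if the formula is satisfiable, and*

*(ii) $L^*\ge\alpha^2/4$ otherwise.*

*Both statements also hold for the underlying undirected instance.*

**Proof.** A formula without conflicts is satisfiable, so we may assume that there is a conflict. Build the chain of lanes on $z_0,\dots,z_m$ again. This time, each lane has one dummy inner node and, for each conflict in which it takes part, a separate segment of $\alpha$ consecutive inner nodes.

For each conflict, call the nodes $u_1,\dots,u_\alpha$ of its segment on the earlier lane *terminals*, and the nodes $v_1,\dots,v_\alpha$ of its segment on the later lane *gates*. Add the *rungs* $(u_i,v_i)$ and write $g(u_i):=v_i$. The rungs form a perfect matching between terminals and gates. Let $H$ be the resulting digraph and $p$ its number of terminals.

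Take a disjoint copy $H'$ of $H$ with all arcs reversed, and denote the copy of a node $x$ by $x'$. Add a *bridge* from every gate of $H$ to every gate of $H'$. The digraph is acyclic and has $\mathcal{O}(m^2\alpha)$ nodes. Set
$$c_a:=\begin{cases}1,&\text{if $a$ is a bridge,}\\ p,&\text{if $a$ is a rung,}\\ p\alpha^2,&\text{if $a$ lies on a lane.}\end{cases}$$
There are two pilots $(z_0,z_m)$ and $(z'_m,z'_0)$ of demand $p\alpha^2$. There is also a unit commodity $(u,w')$ for every terminal $u$ of $H$ and every terminal $w'$ of $H'$.

(i) Let $P$ be a $(z_0,z_m)$-path formed by lanes of true literals, and let $P'$ be its copy. Give length 1 to the rungs, length 2 to the arcs of $P$ and $P'$, and length $N:=2|V|$ to all other arcs. The rungs are node-disjoint and none has both ends on $P\cup P'$, so the arcs shorter than $N$ form a forest. Since $P$ and $P'$ are shorter than $N$, they are the unique shortest paths of the pilots.

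Every path of a commodity $(u,w')$ contains a bridge, which is neither its first nor its last arc. Its length is thus at least $N+2$. Equality requires that it consist of a rung, a bridge, and a rung, that is, that it be $(u,g(u),g(w)',w')$. So the metric defines a USPR. Each bridge carries one unit, each rung carries $p$ units, and the lanes carry only the pilots. The congestion is 1.

(ii) Consider any USPR. A pilot that uses a rung or a bridge causes congestion at least $\alpha^2$. Otherwise each pilot traverses both lanes of some conflict. Let $U$ be the terminal segment of such a conflict in $H$, and $W'$ that of such a conflict in $H'$.

For each rung at $U$ or $W'$, a pilot travels from its tail to its head without using it. By Lemma 2.1, no route uses such a rung. Therefore a route can leave $U$ only at one of the two end nodes of this segment, and it can enter $W'$ only at one of the two end nodes of that segment.

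Classify the $\alpha^2$ routes from $U$ to $W'$ by the node where they first leave $U$ and the node where they last enter $W'$. At least $\alpha^2/4$ of them agree in both nodes. By Lemma 2.1, they share a subpath from $H$ to $H'$, and hence a bridge of capacity 1. □

**Theorem 3.5** *Let $0<\epsilon<2$. Approximating Min-Con-USPR with general demands within $\mathcal{O}(|V|^{2-\epsilon})$ is $\mathcal{NP}$-hard, both in acyclic digraphs and in undirected graphs.*

**Proof.** Apply Lemma 3.4 with $\alpha:=m^q$, where $q:=\lceil4/\epsilon\rceil$. The reduction is polynomial, and
$$|V|^{2-\epsilon}=\mathcal{O}\big(m^{(q+2)(2-\epsilon)}\big)=\mathcal{O}(\alpha^2m^{-2\epsilon}).$$
For all sufficiently large $m$, an $\mathcal{O}(|V|^{2-\epsilon})$-approximate solution therefore has congestion below $\alpha^2/4$ exactly if the formula is satisfiable. □

## 4 Concluding remarks

Bley's inapproximability theorem follows from one chain of clauses, a metric with two values, and two applications of Lemma 2.1. Min-Con-USPR can be approximated in polynomial time within $\min\{|A|,|K|\}\le|V|^2$ [4, Corollary 5.5]. Theorems 3.2 and 3.5 thus determine the optimal exponents, assuming $\mathcal{P}\ne\mathcal{NP}$: they are 1 for $|A|$, 1 for $|K|$, and 2 for $|V|$. This answers Bley's question up to factors of $|V|^{\epsilon}$.

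Our nearly quadratic bound uses two large demands, and we have not proved it under the no-bottleneck condition. Both reductions also rely on unequal capacities, so they give no bound for instances in which all capacities and demands are 1.
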